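\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mmd}{\operatorname{MMD}}
\newcommand{\ran}{\operatorname{Ran}}

\title{A Short Proof of Global Convergence for\\ Sobolev Regularized MMD Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
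We give a short proof of the global convergence theorem of Tian, Sriperumbudur, Gretton and Chen for Sobolev descent, in continuous and in discrete time.
The theorem says that, under a source condition, the maximum mean discrepancy (MMD) to the target decays exponentially, down to a level set by the regularization.
Our main step is to test an Euler update against the MMD witness function of the \emph{next} iterate.
One Taylor inequality on $\R^d$ then replaces the second-order expansion of the MMD along a curve of measures.
The proof covers the same unbounded kernels as the original.
The same step removes the dimension factor from the final error bound, and it is the starting point for a shorter proof of the finite-particle guarantee.
\end{abstract}

\section{Introduction}

Many algorithms for sampling and generative modelling move particles so as to reduce a discrepancy to a target distribution $\pi$.
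The maximum mean discrepancy (MMD)~\citep{gretton} serves both purposes. It can be estimated from samples of $\pi$~\citep{arbel}, and with a Stein kernel it becomes the kernel Stein discrepancy (KSD), which requires only the score of $\pi$~\citep{korba}.
Its gradient flow can stall, however, and this has led to regularized flows such as Sobolev descent~\citep{mroueh} and DrMMD flow~\citep{chen}.

Tian, Sriperumbudur, Gretton and Chen~\citep{tian} study the first of these under the name \emph{SrMMD flow}.
Their main result is a global convergence theorem with a continuous-time part and a discrete-time part \citep[Theorems 4.1 and 4.3]{tian}.
The discrete-time part takes most of the work.
Its proof joins consecutive iterates by a curve of measures and differentiates the squared MMD twice along it.
It then bounds a mixed-derivative term, a Hessian term and the moments of the curve, and expands the outcome in the eigenfunctions of a compact operator.

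We show that the curve is not needed.
If $\mu_+$ is the next iterate and $h_+$ is its MMD witness function, then
\[
\mmd^2(\mu_+,\pi)=\int h_+\,\dd(\mu_+-\pi).
\]
Once $h_+$ is regarded as a fixed test function, the right side is affine in the measure, and Taylor's inequality for $h_+$ estimates it.
The unknown $h_+$ then appears on both sides of the estimate, and $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$ eliminates it.

\vspace{1mm}
\noindent\textbf{Contributions.}
After the preliminaries in Sections~\ref{sec:background} and~\ref{sec:flow}, Section~\ref{sec:convergence} states both parts of the convergence theorem.
The new step is Lemma~\ref{lem:step}, from which the discrete-time part follows by expanding a square.
The continuous-time part rests on the known dissipation identity of~\citep{mroueh}, and our savings there are in the supporting material: we need no eigenfunction expansion, no compactness and no existence theory in Wasserstein space.
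Section~\ref{sec:particles} treats the finite-particle bound \citep[Theorem 5.2]{tian} as a further application.
The whole proof of the convergence theorem consists of Appendix~\ref{app:main} and Lemma~\ref{lem:residual}.
We assume no result from~\citep{tian}.

\vspace{1mm}
\noindent\textbf{Notations.}
We write $|\cdot|$ for the Euclidean norm, $T_\#\mu$ for a push-forward, and $\calP_2(\R^d)$ for the probability measures with a finite second moment. The target $\pi\in\calP_2(\R^d)$ is fixed.
The kernel $k$ has reproducing kernel Hilbert space $\calH$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Operator norms are also written $\|\cdot\|$.
As in~\citep{tian}, the derivatives of $k$ that appear are assumed to exist and be continuous; that is, the feature map $\Phi(x)=k(x,\cdot)$ is $C^2$ from $\R^d$ to $\calH$.
Its derivative is an operator $\Phi'(x):\R^d\to\calH$, and every $g\in\calH$ satisfies $g(x)=\langle g,\Phi(x)\rangle$ and $\nabla g(x)=\Phi'(x)^*g$.

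\section{Background \& Related Work}\label{sec:background}

This section fixes the setting and describes the arguments closest to ours.

\subsection{MMD and KSD gradient flow}

Let $m_\mu=\int\Phi\,\dd\mu$ be the kernel mean embedding of $\mu$, so that $\langle g,m_\mu\rangle=\int g\,\dd\mu$ for $g\in\calH$.
The MMD witness function is $h=m_\mu-m_\pi$, and $\mmd(\mu,\pi)=\|h\|$.
MMD flow moves particles with velocity $-\nabla h$, and KSD flow is the case of a Stein kernel.
All our assumptions come from~\citep{tian} and keep their numbers.

\begin{assumption}[Growth I]\label{ass:growth}
For some $M>0$ and all $x$ and $i$, we have $k(x,x)\le M(1+|x|^4)$ and $\partial_{1,i}\partial_{2,i}k(x,x)\le M(1+|x|^2)$.
\end{assumption}

\begin{assumption}[Local boundedness]\label{ass:local}
The norms $\|\partial_i\partial_j\Phi(x)\|$ are bounded on every ball.
\end{assumption}

Assumption~\ref{ass:growth} gives
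\begin{equation}\label{eq:growth}
\|\Phi(x)\|\le\sqrt M\,(1+|x|^2),\qquad
\|\Phi'(x)\|^2\le\|\Phi'(x)\|_{\mathrm{HS}}^2\le dM(1+|x|^2).
\end{equation}
In particular, $m_\mu$ is defined for every $\mu\in\calP_2(\R^d)$.

\subsection{Descent inequalities}

The first variation of the squared MMD under Sobolev descent was computed in \citep[Theorem 1]{mroueh}.
Descent inequalities for a positive step size are known for MMD descent~\citep{arbel,kang} and for a parametric version of Sobolev descent~\citep{nguyen}, under global bounds on derivatives of the kernel.
To our knowledge, the only earlier proof of the discrete-time theorem considered here is \citep[Appendix A.4]{tian}.

The closest relative of Lemma~\ref{lem:step} is \citep[Proposition C.2]{tian}, which belongs to the finite-particle analysis of that paper.
It expands $\Phi$ to second order in $\calH$ and compares the new residual with the linearized one, as in the analysis of Gauss--Newton methods~\citep{nesterov}.
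This requires $\|\partial_i\partial_j\Phi\|$ to be bounded on all of $\R^d$. The convergence theorem makes no such assumption, and it already fails for the Stein kernel built from a Gaussian target and a Gaussian base kernel.
Our lemma needs the smoothness of only one real-valued function.
Testing a time step against the new iterate is a familiar device in energy estimates for the backward Euler method~\citep{thomee}; we apply it to a forward step.

\section{Sobolev-regularized Maximum Mean Discrepancy (SrMMD) Flow}\label{sec:flow}

Suppose that Assumption~\ref{ass:growth} holds, and let $\mu\in\calP_2(\R^d)$.
The gradient covariance operator $S=\int\Phi'(x)\Phi'(x)^*\,\dd\mu(x)$ is self-adjoint and nonnegative on $\calH$. By its definition and Eq.~\eqref{eq:growth},
\begin{equation}\label{eq:S}
\langle g_1,Sg_2\rangle=\int\nabla g_1\cdot\nabla g_2\,\dd\mu,\qquad
\|S\|\le dM\int(1+|x|^2)\,\dd\mu(x).
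\end{equation}
For $\lambda>0$, the regularized witness function~\citep{mroueh,tian} and the residual are
\[
f=(S+\lambda)^{-1}h,\qquad R_\lambda(\mu)=\lambda\langle h,(S+\lambda)^{-1}h\rangle .
\]
Note that $\lambda\|f\|\le\|h\|$. Pairing the equation $h=Sf+\lambda f$ with $h$ and with $\lambda f$ gives
\begin{equation}\label{eq:algebra}
\langle h,Sf\rangle=\|h\|^2-R_\lambda(\mu)\ge0,\qquad
\lambda\langle f,Sf\rangle\le R_\lambda(\mu).
\end{equation}
A subscript on $\mu$ carries over to $h$, $S$ and $f$.

The \emph{SrMMD flow} is the curve $\mu_t=\mathrm{Law}(X_t)$, where
\begin{equation}\label{eq:flow}
\dot X_t=-\nabla f_t(X_t),\qquad X_0\sim\mu_0 .
\end{equation}
Solutions are understood pathwise, with second moments bounded on bounded time intervals.
To keep the paper self-contained, we prove the following fact in Appendix~\ref{app:flow}.

\begin{proposition}[Well-posedness]\label{prop:flow}
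Let Assumptions~\ref{ass:growth} and~\ref{ass:local} hold, and let $\mu_0$ have compact support.
Then Eq.~\eqref{eq:flow} has a unique solution on $[0,\infty)$. The curve $t\mapsto h_t$ is $C^1$ in $\calH$, and $\dot h_t=-S_tf_t$.
\end{proposition}

\section{Global Convergence of SrMMD Gradient Flow}\label{sec:convergence}

We start with the continuous-time part of the theorem.

\begin{theorem}[Continuous time; Theorem 4.1 of~\citep{tian}]\label{thm:ct}
In the setting of Proposition~\ref{prop:flow}, for all $\lambda,T>0$,
\begin{equation}\label{eq:ct}
\mmd^2(\mu_T,\pi)=e^{-2T}\mmd^2(\mu_0,\pi)+2e^{-2T}\int_0^Te^{2t}R_\lambda(\mu_t)\,\dd t .
\end{equation}
At each time $t$, the residual has the following properties.
\begin{enumerate}
\item[(i)] If $h_t\in\overline{\ran S_t}$, then $R_\tau(\mu_t)\to0$ as $\tau\to0+$.
\item[(ii)] If $h_t=S_t^{\alpha/2}q_t$ with $0<\alpha\le1$ and $q_t\in\calH$, then $R_\tau(\mu_t)\le\tau^\alpha\|q_t\|^2$ for all $\tau>0$.
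\end{enumerate}
In particular, if (ii) applies on $[0,T]$ with $\|q_t\|^2\le Q$, the last term of Eq.~\eqref{eq:ct} is at most $\lambda^\alpha Q$.
\end{theorem}

See Appendix~\ref{app:ct} for the proof. The hypothesis in~\citep{tian} that $\mu_0$ has a density is not needed.

\emph{SrMMD descent} with step size $\gamma>0$, started at $\mu_0\in\calP_2(\R^d)$, is the sequence
\begin{equation}\label{eq:descent}
\mu_{s+1}=(\Id-\gamma\nabla f_s)_\#\mu_s .
\end{equation}
It stays in $\calP_2(\R^d)$, because $\nabla f_s$ grows at most linearly by Eq.~\eqref{eq:growth}.
Our key lemma compares one step of it with an Euler step for the equation $\dot h=-Sf$.

\begin{lemma}[Testing against the next witness]\label{lem:step}
Let Assumption~\ref{ass:growth} hold, let $\mu\in\calP_2(\R^d)$, and put $\mu_+=(\Id-\gamma\nabla f)_\#\mu$.
If $\nabla h_+$ is $L$-Lipschitz on $\R^d$, then
\begin{equation}\label{eq:step}
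\|h_+\|^2\le\|h-\gamma Sf\|^2+L\gamma^2\langle f,Sf\rangle .
\end{equation}
\end{lemma}

The lemma is proved in Appendix~\ref{app:step}. The next assumption supplies the constant $L$; we take the same $M$ in it as in Assumption~\ref{ass:growth}.

\begin{assumption}[Growth II]\label{ass:hessian}
For all $x$ and $y$, the Hessian of $k$ in its first argument satisfies $\|\nabla_1^2k(x,y)\|\le M(1+|y|^2)$.
\end{assumption}

\begin{theorem}[Discrete time; Theorem 4.3 of~\citep{tian}]\label{thm:dt}
Let Assumptions~\ref{ass:growth} and~\ref{ass:hessian} hold, and run $n$ steps of Eq.~\eqref{eq:descent} with $0<\gamma<\frac12$.
Let $C$ bound the second moments of $\mu_0,\dots,\mu_n$ and $\pi$, and put $C_0=3M(1+C)$.
Suppose that $h_s=S_s^{\alpha/2}q_s$ for $0\le s<n$, with $0<\alpha\le1$ and $q_s\in\calH$.
If $\lambda\ge dC_0\gamma$, then
\begin{equation}\label{eq:dt}
\mmd^2(\mu_n,\pi)\le e^{-2n\gamma}\mmd^2(\mu_0,\pi)+3\gamma\lambda^\alpha\sum_{s=0}^{n-1}(1-2\gamma)^{n-1-s}\|q_s\|^2 .
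\end{equation}
If moreover $\|q_s\|^2\le Q$ for all $s$, the last term is at most $\frac32\lambda^\alpha Q$.
\end{theorem}

See Appendix~\ref{app:dt} for the proof.
The choice $\lambda=dC_0\gamma$ gives the two bounds of \citep[Theorem 4.3]{tian}, with the factor $4$ replaced by $3$ and by $\frac32$, respectively.

\begin{remark}[Conventions]\label{rem:conventions}
Our statements spell out three conventions that are used in the proofs of~\citep{tian}.
First, the limit of the residual is taken with the measure $\mu_t$ held fixed.
Second, $\lambda$ is tied to $\gamma$ in both discrete-time bounds.
Third, $C$ also bounds the second moment of $\pi$. That paper uses this when it estimates the Hessian term, and it excludes no target because $\pi\in\calP_2(\R^d)$.
Examples~\ref{ex:frozen} and~\ref{ex:moment} show that the statements become false without the first or the third convention.
\end{remark}

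\begin{remark}[Removing the dimension factor]\label{rem:dimension}
Suppose that $\|q_s\|^2\le Q$ in Theorem~\ref{thm:dt}. Then the weaker condition $\lambda\ge2M(1+C)\gamma$ already gives
\[
\mmd^2(\mu_n,\pi)\le e^{-2n\gamma}\mmd^2(\mu_0,\pi)+2\lambda^\alpha Q .
\]
The final error thus depends on $d$ only through $M$, $C$ and $Q$. This takes a change of one line in the proof; see Appendix~\ref{app:dt}.
\end{remark}

\section{Particle Implementation of SrMMD Descent}\label{sec:particles}

The particle algorithm is Eq.~\eqref{eq:descent} started from the empirical measure $\hat\mu_0$ of $N$ independent samples of $\mu_0$.
We write $\hat\mu_s$ for its iterates, and keep $\mu_s$ for the iterates started from $\mu_0$.

\begin{assumption}\label{ass:particles}
For all $x,i,j$ we have $\|\partial_i\partial_j\Phi(x)\|\le B$, and $M_4:=\sup_{s\ge0}\int|x|^4\,\dd\mu_s(x)$ is finite.
\end{assumption}

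\begin{theorem}[Finite particles; Theorem 5.2 of~\citep{tian}]\label{thm:particles}
Let Assumption~\ref{ass:particles} hold, let $0<\gamma\le\frac12$, and let $4dB\gamma(\mmd(\mu_0,\pi)+1)\le\lambda$.
Suppose that $h_s=S_s^{\alpha/2}q_s$ with $\|q_s\|^2\le Q$ for $1\le s\le n$, where $0<\alpha\le1$.
There is a constant $C_1$, depending only on $d,B,\gamma,\lambda,\alpha,Q,k,M_4$ and $\mmd(\mu_0,\pi)$, with the following property.
If $0<\delta<1$ and $N\ge C_1/\delta$, then with probability at least $1-\delta$,
\[
\mmd(\hat\mu_s,\pi)\le\mmd(\mu_s,\pi)+C_1[\log(N\delta)]^{-\alpha/(2-\alpha)}\qquad\text{for all }0\le s\le n .
\]
\end{theorem}

Appendix~\ref{app:particles} contains the proof.
Its plan is that of \citep[Appendix C]{tian}: couple the particles to independent copies up to a cutoff time, use that the linearized update is nonexpansive, and rely on monotonicity afterwards.
We shorten the two main computations.
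Monotonicity now comes from Lemma~\ref{lem:step}.
Stability comes from subtracting the equations for two witness functions, so we do not differentiate a resolvent along interpolated particles.

\section{Discussion}

The convergence theorem reduces to Taylor's inequality for the next witness function and the classical bias bound for Tikhonov regularization.
The proof of Lemma~\ref{lem:step} never uses the formula for $f$, so the lemma applies to any update along the gradient of a function in $\calH$.
The main limitation of the theorem remains: the source condition is assumed along the trajectory, and our argument does not help to verify it.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:flow}}\label{app:flow}

In the Banach space $L^\infty$ of bounded $\R^d$-valued random variables, Eq.~\eqref{eq:flow} reads $\dot X=V(X)$, where
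\[
V(X)=-\Phi'(X)^*\big(\E[\Phi'(X)\Phi'(X)^*]+\lambda\big)^{-1}\big(\E[\Phi(X)]-m_\pi\big).
\]
The maps $\Phi$ and $\Phi'$ are bounded and Lipschitz on balls. On nonnegative operators, $S\mapsto(S+\lambda)^{-1}$ is bounded by $\lambda^{-1}$ and is $\lambda^{-2}$-Lipschitz.
So $V$ is Lipschitz on bounded sets, and the Picard--Lindel\"of theorem gives a unique $C^1$ solution, which continues as long as it stays bounded.
Since $X_t$ and $\dot X_t$ are bounded locally in $t$, we may differentiate under the expectation:
\[
\dot h_t=\E[\Phi'(X_t)\dot X_t]=-\E[\Phi'(X_t)\Phi'(X_t)^*]f_t=-S_tf_t .
\]
By Eq.~\eqref{eq:algebra}, $\|h_t\|$ is nonincreasing, so $\|f_t\|\le\|h_0\|/\lambda$.
By Eq.~\eqref{eq:growth}, $|\dot X_t|\le\sqrt{dM}\,\|f_t\|(1+|X_t|)$, and Gr\"onwall's inequality rules out blow-up.
Finally, any pathwise solution with locally bounded second moments has $\|f_t\|$ locally bounded. The same Gr\"onwall estimate makes it a solution in $L^\infty$, so it equals this one. \qed

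\subsection{Proof of Theorem~\ref{thm:ct}}\label{app:ct}

By Proposition~\ref{prop:flow} and Eq.~\eqref{eq:algebra},
\[
\frac{\dd}{\dd t}\|h_t\|^2=-2\langle h_t,S_tf_t\rangle=-2\|h_t\|^2+2R_\lambda(\mu_t).
\]
Multiplying by $e^{2t}$ and integrating gives Eq.~\eqref{eq:ct}.
Claim (ii) is Lemma~\ref{lem:residual} with $q=q_t$.
For (i), the same lemma gives $\limsup_{\tau\to0+}R_\tau(\mu_t)^{1/2}\le\inf_q\|h_t-S_t^{1/2}q\|$. The infimum is zero because $\ran S_t\subseteq\ran S_t^{1/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Taylor's inequality for $h_+$ gives, for every $x$,
\[
h_+\big(x-\gamma\nabla f(x)\big)\le h_+(x)-\gamma\nabla h_+(x)\cdot\nabla f(x)+\tfrac12L\gamma^2|\nabla f(x)|^2 .
\]
Every term grows at most quadratically, by Eq.~\eqref{eq:growth}. Integrate against $\mu$ and subtract $\int h_+\,\dd\pi$ from both sides. By Eq.~\eqref{eq:S}, the result is
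\[
\|h_+\|^2\le\langle h_+,h-\gamma Sf\rangle+\tfrac12L\gamma^2\langle f,Sf\rangle .
\]
The first term on the right is at most $\frac12\|h_+\|^2+\frac12\|h-\gamma Sf\|^2$, and Eq.~\eqref{eq:step} follows. \qed

\subsection{Proof of Theorem~\ref{thm:dt}}\label{app:dt}

Fix $s<n$, and write $\mu=\mu_s$ and $\mu_+=\mu_{s+1}$.
By Assumption~\ref{ass:hessian}, $\nabla h_+=\int\nabla_1k(\cdot,y)\,\dd(\mu_+-\pi)(y)$ is Lipschitz with constant $L=2M(1+C)$.
By Eq.~\eqref{eq:S}, $\gamma(\|S\|+L)\le dC_0\gamma\le\lambda$.
Expand the square in Eq.~\eqref{eq:step}, and use $\|Sf\|^2\le\|S\|\langle f,Sf\rangle$ and then Eq.~\eqref{eq:algebra}:
\[
\|h_+\|^2\le\|h\|^2-2\gamma\langle h,Sf\rangle+\gamma\lambda\langle f,Sf\rangle
\le(1-2\gamma)\|h\|^2+3\gamma R_\lambda(\mu).
\]
By Lemma~\ref{lem:residual}, $R_\lambda(\mu)\le\lambda^\alpha\|q_s\|^2$.
Iterating over $s$ and using $0<1-2\gamma\le e^{-2\gamma}$ gives Eq.~\eqref{eq:dt}.
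The last claim follows from $\sum_{j\ge0}(1-2\gamma)^j=1/(2\gamma)$. \qed

\medskip
For Remark~\ref{rem:dimension}, where only $\gamma L\le\lambda$ is assumed, use $\|Sf\|\le\|h\|$ instead.
The recursion becomes $\|h_+\|^2\le(1-\gamma)^2\|h\|^2+3\gamma\lambda^\alpha Q$, and $3\gamma\sum_{j\ge0}(1-\gamma)^{2j}=3/(2-\gamma)\le2$.

\section{Auxiliary Results}

The following lemma is the standard bias bound for Tikhonov regularization; see, e.g.,~\citep{engl}.

\begin{lemma}\label{lem:residual}
For $\mu\in\calP_2(\R^d)$, $\tau>0$, $0<\alpha\le1$ and $q\in\calH$,
\[
R_\tau(\mu)^{1/2}\le\|h-S^{\alpha/2}q\|+\tau^{\alpha/2}\|q\| .
\]
\end{lemma}

\begin{proof}
We have $R_\tau(\mu)^{1/2}=\|Ph\|$, where $P=\tau^{1/2}(S+\tau)^{-1/2}$ has norm at most one.
Since $u^\alpha\tau^{1-\alpha}\le u+\tau$ for $u\ge0$, the functional calculus gives $\|PS^{\alpha/2}\|\le\tau^{\alpha/2}$.
Now apply $P$ to $h=(h-S^{\alpha/2}q)+S^{\alpha/2}q$.
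\end{proof}

The next two examples justify Remark~\ref{rem:conventions} and are not used in any proof.
In both, $d=1$ and $k(x,y)=\phi(x)\phi(y)$.
Then $\calH\cong\R$, $h=\int\phi\,\dd(\mu-\pi)$, $S=\int(\phi')^2\,\dd\mu$, and the velocity is $-h\phi'(x)/(S+\lambda)$.
All range conditions hold whenever $S>0$.

\begin{example}[The measure must be held fixed]\label{ex:frozen}
Let $\phi\in C_c^\infty(\R)$ equal $1+x^2$ on $[-1,1]$. Let $\mu_0$ be uniform on $[-1,1]$, and let $\pi$ be carried by $\{\phi=0\}$.
On $[-1,1]$ the velocity is a negative multiple of $x$, so $\mu_t$ is uniform on $[-a_t,a_t]$ for some $0<a_t\le1$.
Thus $S_t>0$ and $1\le h_t\le\frac43$ for all $t$ and $\lambda$.
Suppose that $R_\lambda(\mu_t)\to0$ for every $t$ when the flow itself varies with $\lambda\to0+$. Dominated convergence in Eq.~\eqref{eq:ct} would then give $1\le\frac{16}{9}e^{-2T}$, which fails at $T=1$.
\end{example}

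\begin{example}[$C$ must account for $\pi$]\label{ex:moment}
For $a\ge1$, let $\phi(x)=(x^2+\sin ax)/a$, $\pi=\mathcal N(0,a)$ and $\mu_0=\delta_0$.
Since $|\phi|\le(1+x^2)/a$, $|\phi'|\le1+2|x|$ and $|\phi''|\le3a$, Assumptions~\ref{ass:growth}--\ref{ass:hessian} hold with $M=5$.
Here $S_0=1$ and $h_0=q_0=-1$, and $\mu_1=\delta_z$ with $z=\gamma/(1+\lambda)$. Both iterates have second moment at most $1$.
Let $a\to\infty$ along values with $\cos az=1$. Then $S_1>0$ and $h_1\to-1$.
If $C_0$ depended only on $M$ and the moments of the iterates, the first bound of \citep[Theorem 4.3]{tian} after one step would give $1\le e^{-2\gamma}+4C_0^\alpha\gamma^{1+\alpha}$. This fails for small $\gamma$.
\end{example}

\section{Convergence Analysis of the Particle Implementation}\label{app:particles}

We prove Theorem~\ref{thm:particles}. Put $\varepsilon_s=\mmd(\mu_s,\pi)$ and $\beta=dB$.
The letter $c$ denotes constants that depend only on the parameters listed in the theorem and may change from line to line.
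Assumption~\ref{ass:particles} makes $\Phi'$ $\beta$-Lipschitz. In particular, Assumption~\ref{ass:growth} holds with some $M\le c$.

\paragraph{Step 1: Monotonicity and decay.}
Let $\mu\in\calP_2(\R^d)$ satisfy $\|h\|\le\varepsilon_0+1$, so that $\beta\gamma\|h\|\le\lambda/4$.
Since $\nabla h_+=\Phi'(\cdot)^*h_+$, Lemma~\ref{lem:step} applies with $L=\beta\|h_+\|$.
Inserting $\|h-\gamma Sf\|\le\|h\|$ and $\lambda\langle f,Sf\rangle\le\|h\|^2$ gives $\|h_+\|^2\le\|h\|^2+\|h\|\,\|h_+\|$.
Hence $\|h_+\|\le2\|h\|$, and so $\gamma L\le\lambda$.
Now expand the square in Eq.~\eqref{eq:step} and use $\|Sf\|^2+\lambda\langle f,Sf\rangle=\langle h,Sf\rangle$ to get
\begin{equation}\label{eq:monotone}
\|h_+\|^2\le\|h\|^2-\gamma\langle h,Sf\rangle .
\end{equation}
The MMD is therefore nonincreasing along any descent on which it starts at a value of at most $\varepsilon_0+1$.

For $0<\theta\le1$ and $u\ge0$ we have $u/(u+\lambda)\ge\theta u/(u+\theta\lambda)$. Together with Lemma~\ref{lem:residual}, this gives
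\[
\langle h_s,S_sf_s\rangle\ge\theta\big(\varepsilon_s^2-R_{\theta\lambda}(\mu_s)\big)\ge\theta\big(\varepsilon_s^2-(\theta\lambda)^\alpha Q\big),\qquad 1\le s\le n .
\]
For $2/\gamma\le s<n$, insert this in Eq.~\eqref{eq:monotone} with $\theta=2/(\gamma(s+1))$, and multiply by $s(s+1)$:
\[
(s+1)s\,\varepsilon_{s+1}^2\le s(s-1)\,\varepsilon_s^2+c(s+1)^{1-\alpha}.
\]
Summing, and using $\varepsilon_s\le\varepsilon_0$ for $s\le\lceil2/\gamma\rceil$, we obtain
\begin{equation}\label{eq:decay}
\varepsilon_s\le c(1+s)^{-\alpha/2},\qquad0\le s\le n .
\end{equation}

\paragraph{Step 2: The error recursion.}
Let $x_s^1,\dots,x_s^N$ be the particles of $\hat\mu_s$. Define $\bar x_0^i=x_0^i$ and $\bar x_{s+1}^i=\bar x_s^i-\gamma\nabla f_s(\bar x_s^i)$.
For each $s$, the points $\bar x_s^i$ are independent with law $\mu_s$.
Let $\bar\mu_s$ be their empirical measure and $\bar S_s$ its gradient covariance operator, and put
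\[
\xi_s=\|m_{\bar\mu_s}-m_{\mu_s}\|+\|\bar S_s-S_s\|_{\mathrm{HS}} .
\]
Both differences are averages of $N$ independent centered vectors in a Hilbert space. These vectors have second moments at most $c$, by Eq.~\eqref{eq:growth} and $M_4<\infty$. Hence $\E[\xi_s^2]\le c/N$.

Equip $(\R^d)^N$ with the inner product $\frac1N\sum_iu_i\cdot v_i$, and let $e_s$ be the norm of $\Delta_s=(x_s^i-\bar x_s^i)_i$.
Fix $s$ with $e_s\le1$ and $\xi_s\le1$.
Define $J:(\R^d)^N\to\calH$ by $Ju=\frac1N\sum_i\Phi'(x_s^i)u_i$, and define $\bar J$ in the same way from the $\bar x_s^i$.
Then $J^*g=(\nabla g(x_s^i))_i$, the gradient covariance operator of $\hat\mu_s$ is $JJ^*$, and $\bar J\bar J^*=\bar S_s$.
Since $\Phi'$ is $\beta$-Lipschitz, the Cauchy--Schwarz and Taylor inequalities give
\begin{equation}\label{eq:linear}
\|J-\bar J\|\le\beta e_s,\qquad
\|m_{\hat\mu_s}-m_{\mu_s}-J\Delta_s\|\le\tfrac12\beta e_s^2+\xi_s .
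\end{equation}
As $\|\bar J\|^2\le\|S_s\|+1\le c$, we also have $\|J\|\le c$ and $\|JJ^*-S_s\|\le ce_s+\xi_s$.

Let $\hat f_s$ be the regularized witness function of $\hat\mu_s$. Subtracting the equations that define $\hat f_s$ and $f_s$ gives
\[
(JJ^*+\lambda)(\hat f_s-f_s)=m_{\hat\mu_s}-m_{\mu_s}-(JJ^*-S_s)f_s=:J\Delta_s+r .
\]
Here $\|r\|\le c(e_s^2+\varepsilon_se_s+\xi_s)$, because $\|f_s\|\le\varepsilon_s/\lambda\le c$. Therefore
\begin{align*}
\Delta_{s+1}&=\Delta_s-\gamma\big(J^*\hat f_s-\bar J^*f_s\big)\\
&=\big[\Id-\gamma J^*(JJ^*+\lambda)^{-1}J\big]\Delta_s-\gamma J^*(JJ^*+\lambda)^{-1}r-\gamma(J-\bar J)^*f_s .
\end{align*}
The operator in brackets equals $\Id-\gamma J^*J(J^*J+\lambda)^{-1}$, so its norm is at most one. We conclude that
\begin{equation}\label{eq:recursion}
e_{s+1}\le(1+c\varepsilon_s+ce_s)\,e_s+c\xi_s\qquad\text{whenever }e_s,\xi_s\le1 .
\end{equation}

\paragraph{Step 3: Choosing the cutoff.}
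Fix an integer $K\ge1$. By Markov's inequality for $\sum_{s=0}^K\xi_s^2$, with probability at least $1-\delta$ we have $\xi_s\le\xi:=\sqrt{cK/(N\delta)}$ for all $s\le K$. We work on this event.
Let $j\le\min(K,n)$, and suppose that $\xi\le1/K$ and that $e_s\le1/K$ for all $s<j$.
Since $e_0=0$, Eqs.~\eqref{eq:recursion} and~\eqref{eq:decay} give
\[
e_j\le cK\xi\exp\Big(c\sum_{s<j}(\varepsilon_s+K^{-1})\Big)\le cK\xi\exp\big(cK^{1-\alpha/2}\big).
\]
As $1-\alpha/2\ge\frac12$, the exponential absorbs powers of $K$. So there is a constant $c_1>0$, independent of $K$, such that $\xi$ and the right side are both at most $1/K$ whenever
\[
c_1K^{1-\alpha/2}\le\log(N\delta).
\]
Let $K$ be the largest integer with this property. It is deterministic, and $K\ge1$ if $N\delta\ge e^{c_1}$.
By induction, $e_s\le1/K$ for all $s\le\min(K,n)$. For these $s$, Eq.~\eqref{eq:linear} gives
\[
\mmd(\hat\mu_s,\pi)\le\varepsilon_s+c/K .
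\]
Moreover, $\mmd(\hat\mu_0,\pi)\le\varepsilon_0+\xi_0\le\varepsilon_0+1$, so $\mmd(\hat\mu_s,\pi)$ is nonincreasing by Step~1.
For $K<s\le n$, Eq.~\eqref{eq:decay} then gives $\mmd(\hat\mu_s,\pi)\le\varepsilon_K+c/K\le cK^{-\alpha/2}$.
In both ranges, $\mmd(\hat\mu_s,\pi)\le\varepsilon_s+cK^{-\alpha/2}$.
Finally, the maximality of $K$ gives $c_1(2K)^{1-\alpha/2}>\log(N\delta)$, and hence $K^{-\alpha/2}\le c[\log(N\delta)]^{-\alpha/(2-\alpha)}$. \qed

\end{document}
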